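\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{The coupling strengths at which limit cycles synchronize}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two identical limit cycle oscillators, coupled through a positive semidefinite
matrix $L$, have an exponentially stable synchronous cycle for a certain set of
coupling strengths. We determine all nonempty sets that arise in this way, for
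every $L\ne0$ and in every dimension. If $L$ is singular, they are the open sets
whose boundary points satisfy the M\"untz condition $\sum 1/g_k<\infty$. If $L$ is
definite and not scalar, they are the open sets that have finitely many boundary
points and contain a half-line. Smooth planar oscillators realize all of them.
We then show that every finite alternation of stability and instability that ends
in stability occurs, with prescribed transition points, for resistively coupled
equations $\ddot x+\varphi(x)\dot x+\eps x=0$, with a suitable $\eps>0$ and an even
polynomial $\varphi$ that increases for $x>0$. For the complex eigenvalues of
directed networks, we solve the corresponding problem on compact sets.
\end{abstract}

\section{Introduction}

Whether coupled oscillators can keep a common rhythm is a basic question about
electrical circuits, lasers, chemical reactions, and neurons joined by gap
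junctions \cite{PRK}. The answer depends on the coupling strength $g$, and general
theories exist at the two ends of its range. For small $g$, stability is decided by
phase reduction \cite{Kur,HI}. For large $g$, it comes from the dissipation that the
coupling supplies \cite{AVR,Hale,BBH}. Medvedev \cite{Med} studied arbitrary limit
cycles in the second regime. He distinguished full coupling, which acts on all
variables of an oscillator, from partial coupling, which acts on some of them. In
each case he gave conditions under which the synchronous cycle is stable for all
sufficiently large $g$.

Between these regimes, stability is usually computed model by model from the master
stability function \cite{FY,PC}, and it need not improve as $g$ grows. Weak
diffusive coupling can desynchronize model neurons \cite{SR,HKK}, and a planar cycle
can lose stability at intermediate coupling \cite{GS}. Several windows of stability
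have been observed numerically \cite{SPK,HCLP}, and classes of such behavior for
periodic oscillators have been proposed on the basis of examples \cite{Jaf}. The
closest rigorous result known to us is due to Duan, Chen, and Huang \cite{DCH}.
They obtained any number of windows for a synchronous \emph{equilibrium} by raising
the dimension of the local system. For equilibria this is unavoidable, because the
stability conditions are polynomial in $g$. To our knowledge, two questions have
remained open for limit cycles. Which sets of coupling strengths can occur? Does
the answer become simple for planar oscillators, or at least for those of van der
Pol type?

We answer both questions. Theorem~\ref{thm.sets} lists the possible nonempty sets
for every positive semidefinite coupling. For partial coupling, the only
restriction on an open set is that its boundary points have summable reciprocals,
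and two dimensions suffice to realize every such set. For example, there is a
planar oscillator such that $N$ copies, coupled all-to-all with unit weights,
synchronize exactly when $N$ is a twin prime. No oscillator of any dimension does
so exactly when $N$ is prime.

One might attribute this freedom to artificial vector fields.
Theorem~\ref{thm.vdp} shows that all finite alternations ending in stability occur
already in van der Pol's circuit with resistive coupling. It suffices to adjust the
natural frequency and to replace the cubic characteristic by another odd polynomial
of the same shape: decreasing at the origin and convex on the positive half-line.
Finally, Theorem~\ref{thm.complex} treats the complex parameters that arise from
directed networks. On compact sets, and for non-scalar coupling, the only
obstruction there is the maximum principle.

The restrictions come from the Blaschke condition on the zeros of a bounded
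analytic function. Most of the work lies in the converse, because the monodromy
matrix depends nonlinearly on the vector field. For general planar systems, we
construct cycles for which the trace of the half-period matrix is an affine
function of an arbitrary Laplace transform. Its zeros are prescribed by an infinite
product of the kind used by Luxemburg and Korevaar \cite{LK} in M\"untz
approximation. In the van der Pol class the linearization cannot be chosen freely.
There we use a relaxation limit, in the spirit of fast threshold modulation
\cite{SK} and of piecewise linear neuron models \cite{Coo}. In this limit, the slow
motion contributes the Stieltjes transform of a positive measure to the Floquet
exponent. For one special measure this contribution cancels that of the jump at
every coupling strength, and small changes of that measure produce all the
patterns.

Section~\ref{sec.results} contains the assumptions and the three theorems.
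Section~\ref{sec.examples} derives consequences for networks and explains the
mechanism in an example. The proofs are in Sections~\ref{sec.proof1}
and~\ref{sec.proof2}.

\section{Assumptions and the main results}\label{sec.results}

\subsection{The local dynamics}

Each unit is governed by
\begin{equation}\label{local}
\dot x=f(x),\qquad f\in C^1(\R^n,\R^n),\quad n\ge2 .
\end{equation}

\begin{assum}\label{as.cycle}
Equation (\ref{local}) has a nonconstant periodic solution $u$ of least period $T$.
Its Floquet multiplier $1$ is simple, and the other multipliers lie in the open
unit disc.
\end{assum}

A cycle with such multipliers is called \emph{exponentially stable}. We call the
pair $(f,u)$ an \emph{oscillator}, and we write $J(t)=Df(u(t))$.

\begin{df}\label{df.vdp}
An oscillator is of \emph{van der Pol type} if its equations are
\begin{equation}\label{vdp}
\dot x_1=-\Phi(x_1)-x_2,\qquad \dot x_2=\eps x_1,\qquad
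\Phi(x)=\int_0^x\varphi ,
\end{equation}
where $\eps>0$ and $\varphi$ is an even polynomial such that
\begin{equation}\label{shape}
\varphi(0)<0,\qquad \varphi'(x)>0\quad\text{for }x>0 .
\end{equation}
\end{df}

The variable $x=x_1$ then solves $\ddot x+\varphi(x)\dot x+\eps x=0$, and
$\varphi=x^2-1$ gives van der Pol's equation. By (\ref{shape}), the odd function
$\Phi$ has one positive zero, is negative between the origin and that zero, and
increases to infinity after it. Li\'enard's theorem \cite[\S3.8]{Perko} states that
under these conditions (\ref{vdp}) has exactly one periodic orbit, which is stable.

\subsection{The coupling operator}

We use the separable coupling of \cite{Med}:
\begin{equation}\label{coupled}
\dot x^{(i)}=f(x^{(i)})+g\sum_{j=1}^N d_{ij}\,L\,x^{(j)},\qquad
i=1,\dots,N,\quad g>0 .
\end{equation}

\begin{assum}\label{as.coupling}
The real $n\times n$ matrix $L$ is symmetric, positive semidefinite, and nonzero.
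The real $N\times N$ matrix $D=(d_{ij})$, $N\ge2$, has zero row sums. The
eigenvalues of $-D$, counted with multiplicity, are $0,\lambda_2,\dots,\lambda_N$
with $\re\lambda_k>0$.
\end{assum}

This covers connected undirected networks with positive weights, as well as the
dissipative matrices of \cite{Med}. The coupling is \emph{full} if $L$ is definite,
\emph{partial} if $L$ is singular, and \emph{scalar} if $L$ is a multiple of the
identity. For (\ref{vdp}), the choice $L=\diag(1,0)$ describes circuits joined by
resistors.

We say that (\ref{coupled}) \emph{synchronizes} if the cycle
$x^{(1)}=\dots=x^{(N)}=u(t)$ is exponentially stable. For $z\in\C$, let $M(z)$ be
the monodromy matrix of
\begin{equation}\label{var}
\dot\xi=(J(t)-zL)\xi ,
\end{equation}
and let $r(z)$ be its spectral radius. The master stability function of \cite{PC}
is $T^{-1}\log r(z)$. Triangularizing $D$ shows that the multipliers of the
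synchronous cycle are the eigenvalues of
$M(0),M(g\lambda_2),\dots,M(g\lambda_N)$. Hence
\begin{equation}\label{msf}
\text{(\ref{coupled}) synchronizes}\iff r(g\lambda_k)<1,\quad k=2,\dots,N .
\end{equation}

\begin{df}
The \emph{synchronization set} of an oscillator with coupling $L$ is
$S=\{z>0:\ r(z)<1\}$. We write $\partial S$ for its boundary relative to
$(0,\infty)$.
\end{df}

For two oscillators with $d_{12}=d_{21}=1/2$, $S$ is exactly the set of $g$ at
which they synchronize. By (\ref{msf}), $S$ also decides synchronization on every
undirected network.

\begin{thm}\label{thm.sets}
Fix $n\ge2$ and $L$ as in Assumption~\ref{as.coupling}. A nonempty set
$S\subset(0,\infty)$ is the synchronization set of some oscillator in $\R^n$ with
coupling $L$ if and only if it satisfies the applicable condition below.
\begin{enumerate}
\item[(a)] Scalar coupling: $S=(0,\infty)$.
\item[(b)] Full, non-scalar coupling: $S$ is open, $\partial S$ is finite, and $S$
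contains a half-line.
\item[(c)] Partial coupling: $S$ is open and
\begin{equation}\label{muntz}
\sum_{g\in\partial S}\frac1g<\infty .
\end{equation}
\end{enumerate}
The vector field can be taken to be $C^\infty$. If $n=2$ or the coupling is full,
the synchronization set is never empty.
\end{thm}

\begin{thm}\label{thm.vdp}
Let $L=\diag(1,0)$, $m\ge0$, and $0<g_1<\dots<g_m$. There is an oscillator of van
der Pol type with
\begin{equation}\label{pattern}
S=\Big\{z>0:\ \prod_{j=1}^m(z-g_j)>0\Big\},
\end{equation}
and with $r(z)>1$ at every $z>0$ where the product is negative. Conversely, the
synchronization set of any oscillator of van der Pol type is a set of the form
(\ref{pattern}) with at most finitely many points removed.
\end{thm}

\begin{thm}\label{thm.complex}
Fix $n\ge2$ and a non-scalar $L$ as in Assumption~\ref{as.coupling}. Let $K_-$ and
$K_+$ be disjoint nonempty compact subsets of $\{\re z>0\}$, each symmetric about
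the real axis. There is an oscillator in $\R^n$ with $r<1$ on $K_-$ and $r>1$ on
$K_+$ if and only if $K_+$ lies in the unbounded component of $\C\setminus K_-$.
\end{thm}

\section{Discussion and examples}\label{sec.examples}

Before proving the theorems, we apply them to two questions about networks. We then
describe the source of the instability in Theorem~\ref{thm.vdp} and the limits of
the results.

\subsection{All-to-all networks}

Let $g=1$ and $d_{ij}=1$ for $i\ne j$. Then $\lambda_2=\dots=\lambda_N=N$, so $N$
oscillators synchronize if and only if $N\in S$.

\begin{cor}\label{cor.sizes}
Let the coupling be partial and let $A\subset\{2,3,\dots\}$. Let $A'$ be the set of
$N\ge2$ such that exactly one of $N$ and $N+1$ lies in $A$. There is an oscillator
whose all-to-all network synchronizes exactly for $N\in A$ if and only if
$\sum_{N\in A'}1/N<\infty$.
\end{cor}

\begin{proof}
For $N\in A'$, the interval $[N,N+1]$ must contain a point of $\partial S$, and
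each point lies in at most two such intervals. So the condition is necessary. For
the converse, let $S$ be the union of $(0,1)$ and the interior of
$\bigcup_{N\in A}[N-\frac12,N+\frac12]$, and apply Theorem~\ref{thm.sets}(c).
\end{proof}

The reciprocals of the twin primes are summable by Brun's theorem, while those of
the primes are not. Full coupling synchronizes all large $N$. This proves the
example stated in the introduction.

\subsection{Comparing networks}

Undirected networks are often ranked by their smallest nonzero eigenvalue or by the
ratio of the extreme nonzero eigenvalues. Such rankings presume that $S$ is an
interval. Without this presumption, only the trivial comparisons survive.

\begin{cor}\label{cor.rank}
Let $D_1$ and $D_2$ satisfy Assumption~\ref{as.coupling}, and let $\Sigma_i$ be the
set of nonzero eigenvalues of $-D_i$. Take $n=2$ and $L=\diag(1,0)$.
\begin{enumerate}
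\item[(i)] If $\Sigma_2\not\subset\Sigma_1$, then at $g=1$ some oscillator
synchronizes on $D_1$ but not on $D_2$. If both matrices are symmetric, it can be
taken to be of van der Pol type.
\item[(ii)] Suppose both matrices are symmetric and $c\Sigma_2\not\subset\Sigma_1$
for all $c>0$. Then some oscillator synchronizes on $D_1$ at $g=1$ and does not
synchronize on $D_2$ for any $g$.
\end{enumerate}
\end{cor}

\begin{proof}
For (i), pick $\lambda\in\Sigma_2\setminus\Sigma_1$. Use Theorem~\ref{thm.complex}
with $K_-=\Sigma_1$ and $K_+=\{\lambda,\bar\lambda\}$, or Theorem~\ref{thm.vdp} with
a short interval $(g_1,g_2)$ around $\lambda$. For (ii), compactness shows that a
sufficiently small neighborhood $S$ of $\Sigma_1$, made of finitely many open
intervals, contains no set $g\Sigma_2$. Apply Theorem~\ref{thm.sets}(c).
\end{proof}

A uniform cable of $N$ compartments, as in the neuron model of \cite{Med}, has the
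eigenvalues $4\sin^2(\pi k/2N)$, $0<k<N$. Therefore, at a fixed $g$, synchronization
of $N_1$ compartments implies that of $N_2$ compartments for all oscillators of van
der Pol type if and only if $N_2$ divides $N_1$.

\subsection{A circuit with a shoulder}

Let $\eps$ be small. Suppose that the characteristic $\Phi$ falls steeply for
$|x|<1$, rises with a moderate slope $\sigma\ge1$ on a shoulder $1<|x|<e^\nu$, and
rises steeply beyond it. The orbit jumps from $x=1$ to a point $x=-R$ with
$R>e^\nu$, and then drifts back to $x=-1$. Lemma~\ref{lem.relax} shows that the
dominant multiplier over half a period is close to $-\mu(z)$, where
\[
\mu(z)=\frac{1-z/(R\sigma)}{1+z/\sigma}\,\exp\frac{\nu z}{\sigma+z}.
\]
The first factor comes from the jump and favors synchrony for small $z$. The second
opposes it, because the coupling weakens the contraction that nearby orbits undergo
on the shoulder. Since $\mu(0)=1$ and $\mu'(0)=(\nu-1-1/R)/\sigma$, a shoulder with
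$\nu>1+1/R$ makes weak resistive coupling destabilizing. Each slope $\sigma$ takes
effect at coupling strengths of order $\sigma$, so a shoulder with many slopes can
reverse the balance many times.

\subsection{The scope of the results}

All statements concern local stability of the synchronous cycle. In
Theorem~\ref{thm.vdp}, both $\eps$ and the degree of $\varphi$ depend on the
pattern, and we do not estimate them. Theorem~\ref{thm.complex} says nothing
outside the given compact sets.

For $n=2$ and $L=\diag(1,0)$, the condition of \cite{Med} for partial coupling
reduces to $\int_0^TJ_{22}\,dt<0$. Our examples with infinitely many windows have
$J_{22}\equiv0$, so they lie on the border of that condition, and we do not claim
that they are robust. The patterns (\ref{pattern}) occur under the strict condition
as well (Remark~\ref{rem.fhn}).

\section{The proof of Theorems~\ref{thm.sets} and \ref{thm.complex}}
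\label{sec.proof1}

The restrictions are proved in \S\ref{sec.nec}. In \S\ref{sec.build} we construct
planar oscillators with an explicit monodromy matrix. The last three subsections
choose the free function in this construction. We use repeatedly that a real
$2\times2$ matrix $H$ with $0<\det H<1$ has both eigenvalues in the open unit disc
if and only if
\begin{equation}\label{jury}
|\tr H|<1+\det H .
\end{equation}

\subsection{The restrictions}\label{sec.nec}

\begin{lem}\label{lem.nec}
The conditions in Theorems~\ref{thm.sets} and \ref{thm.complex} are necessary.
\end{lem}

\begin{proof}
The matrix $M(z)$ is entire, so $r$ is continuous, $S$ is open, and $r=1$ on
$\partial S$. Let $l\ge0$ be the least eigenvalue of $L$. Differentiating $|\xi|^2$
along (\ref{var}) gives
\begin{equation}\label{bound}
|M(z)|\le\exp\big\{T(\max|J|-l\re z)\big\},\qquad \re z\ge0 .
\end{equation}
Consider
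\[
\Psi(z)=\det\big(I-M(z)\otimes M(z)\big)=\prod_{i,j}(1-\mu_i\mu_j),
\]
where the $\mu_i$ are the eigenvalues of $M(z)$. This function is entire, bounded
for $\re z\ge0$, and nonzero on $S$. It vanishes on $\partial S$, because the
spectrum of a real matrix is closed under conjugation. If $S\ne\emptyset$, the zeros
$z_k$ of $\Psi$ therefore do not accumulate at $0$. Those in the right half-plane
satisfy the Blaschke condition $\sum\re z_k/(1+|z_k|^2)<\infty$
\cite[Ch.~II]{Gar}. This gives (\ref{muntz}) for every $L$.

If $l>0$, then $S$ contains a half-line by (\ref{bound}), so (\ref{muntz}) forces
$\partial S$ to be finite. If $L=lI$, then $r(z)=e^{-lTz}$ for real $z$.

Finally, suppose that $r<1$ on $K_-$. By compactness and the Cauchy formula for
matrix powers, $M(z)^k\to0$ uniformly on $K_-$. By the maximum principle, the same
holds on every bounded component of $\C\setminus K_-$. So $r<1$ on these
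components.
\end{proof}

\begin{lem}
If $n=2$, then $S\ne\emptyset$.
\end{lem}

\begin{proof}
By (\ref{bound}), only partial coupling needs an argument, and we may take
$L=\diag(1,0)$. For real $z$, the polar angle of a solution of (\ref{var}) obeys a
scalar periodic equation $\dot\theta=z\sin\theta\cos\theta+O(1)$. Its rotation
number $\lim_{k\to\infty}\theta(kT)/k$ is independent of the solution and
continuous in $z$. At $z=0$ it equals $\pm2\pi$, because the solution $\dot u$ is
the tangent of a simple closed curve (Hopf's Umlaufsatz). For large $z$ it is zero,
because $[\pi/4,3\pi/4]$ is positively invariant. So it equals $\pm\pi/2$ at some
$z>0$. There $M(z)$ has no real eigenvector, and hence
$r(z)^2=\det M(z)=e^{-Tz}\det M(0)<1$.
\end{proof}

\subsection{Planar oscillators with explicit monodromy}\label{sec.build}

For scalar $L$, any smooth oscillator realizes $S=(0,\infty)$. From now on $L$ is
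not scalar. Multiplying $L$ by a positive constant only rescales $z$, and the
conditions of both theorems are invariant under this. We may therefore assume that
the extreme eigenvalues of $L$ are $1+\delta$ and $\delta$, with $\delta\ge0$. We
place a planar oscillator in the plane of two corresponding eigenvectors and use
$\dot y=-y$ in the orthogonal directions. The added multipliers lie in the open
unit disc when $\re z\ge0$. It thus suffices to treat
\[
n=2,\qquad L=\diag(1+\delta,\delta).
\]

Write $\hat\beta(z)=\int\beta(t)e^{-zt}dt$. A \emph{bump} is a smooth function of
integral $1$ that is positive on a bounded open interval and zero elsewhere. Let
$\chi\in C_c^\infty(0,1)$ be a bump.

\begin{lem}\label{lem.build}
Let $\ell>2$ and $0<\kappa<1$. Let $\beta\in C_c^\infty(0,\ell-2)$ be real, with
$\hat\beta(0)=-2(1+\kappa)$. There is a $C^\infty$ planar oscillator for which
$M(z)$ is similar to $H(z)^2$, where $H(z)$ is real for real $z$ and
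\begin{equation}\label{trace}
\tr H=e^{-\delta\ell z}\big(1+\kappa e^{-\ell z}+\hat\beta(z)\hat\chi(z)\big),
\qquad \det H=\kappa e^{-(1+2\delta)\ell z}.
\end{equation}
\end{lem}

\begin{proof}
Let $J_0$ be the smooth $\ell$-periodic matrix given on $[0,\ell]$ by
\[
J_0(t)=\begin{pmatrix}(\log\kappa)\,\chi(t-\ell+1)&\beta(\ell-2-t)\\
\chi(t-\ell+2)&0\end{pmatrix}.
\]
Only one entry is active on each of $[0,\ell-2]$, $[\ell-2,\ell-1]$, and
$[\ell-1,\ell]$. Hence the propagator of $\dot\xi=(J_0-zL)\xi$ over $[0,\ell]$ is
\[
H(z)=e^{-\delta\ell z}
\begin{pmatrix}\kappa e^{-z}&0\\0&1\end{pmatrix}
\begin{pmatrix}e^{-z}&0\\ \hat\chi(z)&1\end{pmatrix}
\begin{pmatrix}e^{-(\ell-2)z}&\hat\beta(z)\\0&1\end{pmatrix},
\]
which satisfies (\ref{trace}). It remains to obtain an equivalent system as the
linearization along a closed orbit.

The eigenvalues of $H(0)$ are $-1$ and $-\kappa$, and $(2\kappa,1)$ is an
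eigenvector for $-1$. Let $(p,q)$ be the solution at $z=0$ with this initial value.
It changes sign under $t\mapsto t+\ell$. We have $q=1$ on $[0,\ell-2]$ and $q=-1$ on
$[\ell-1,\ell]$. In between, $p=-2$ and $q$ has a single zero $t_0$. Thus $q<0$ in
the interior of $I_0=[t_0,t_0+\ell]$. For small $h>0$, we have $p=-2$ on
$I_1=(t_0,t_0+h)$ and $p=2$ on $I_2=(t_0+\ell-h,t_0+\ell)$.

Choose bumps $\chi_i\in C_c^\infty(I_i)$, a number $A_1>\int_{I_0}|p|$, and
$A_2=A_1-\frac12\int_{I_0}p>0$. Let $a$ be the $\ell$-periodic function equal to
$1+A_1\chi_1+A_2\chi_2$ on $I_0$. Put
\[
u_1(t)=\int_{t_0}^t ap,\qquad u_2(t)=\int_{t_0}^t q-\frac12\int_{I_0}q .
\]
Then $u_1(t_0)=u_1(t_0+\ell)=0$ and $u(t+\ell)=-u(t)$. The function $u_1$ decreases
on $I_1$, increases on $I_2$, and is at most $\int_{I_0}|p|-2A_1<0$ between them. So
$u_1<0$ in the interior of $I_0$. Also, $u_2$ is strictly decreasing on $I_0$. It
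follows that $u$ is a smooth simple closed curve of least period $2\ell$, with
$\dot u\ne0$.

Set $P=\diag(a,1)$ and $J=PJ_0P^{-1}+\dot PP^{-1}$. Since $\dot u=P(p,q)^T$, we have
$\ddot u=J\dot u$. Let $e(\theta)$ be a unit normal to the curve at $u(\theta)$. In
a tubular neighborhood, define
\[
f\big(u(\theta)+\rho\,e(\theta)\big)=\dot u(\theta)+\rho\,J(\theta)e(\theta),
\]
and extend $f$ to the plane with a cutoff. Then $u$ solves $\dot x=f(x)$.
Differentiation in $\theta$ and $\rho$ at $\rho=0$ gives $Df(u(t))=J(t)$. Since $P$
commutes with $L$, we obtain $M(z)=P(0)H(z)^2P(0)^{-1}$. The multipliers at $z=0$
are $1$ and $\kappa^2$, so Assumption~\ref{as.cycle} holds.
\end{proof}

\subsection{Partial coupling}

The next lemma is a variant of a construction in \cite{LK}. We need it in a form
with no additional real zeros.

\begin{lem}\label{lem.zeros}
Let $(g_k)$ be a finite or infinite sequence of positive numbers with
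$\sum1/g_k<\infty$. There is a real $\beta_0\in C_c^\infty(0,\infty)$ with
$\hat\beta_0(0)=1$ such that the real zeros of $\hat\beta_0$, counted with
multiplicity, are exactly the $g_k$.
\end{lem}

\begin{proof}
The entire function
\[
F(z)=(1-z)\Big(\frac{1-e^{-4z}}{4z}\Big)^2
\]
is the Laplace transform of a real function supported in $[0,8]$. It has $F(0)=1$,
and its only real zero is a simple zero at $1$. The elementary inequality
$(\sin x/x)^2\le(1+x^2/3)^{-1}$ gives
\[
|F(iy)|\le\frac{\sqrt{1+y^2}}{1+4y^2/3}\le1,\qquad y\in\R .
\]
The product $\hat\chi(z)\prod_kF(z/g_k)$ converges absolutely and locally
uniformly, so it has the required real zeros. Its partial products are transforms
of real smooth functions supported in the fixed compact set
$\operatorname{supp}\chi+[0,8\sum1/g_k]$. On the imaginary axis they are dominated
by the rapidly decreasing function $|\hat\chi|$. By Fourier inversion, these
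functions converge uniformly with all derivatives. Their limit is $\beta_0$.
\end{proof}

Let $\delta=0$, and let $S$ be a nonempty open set satisfying (\ref{muntz}). Then
$\partial S$ has finitely many points in each bounded interval. Put $g_*=\inf S$.
List the points of $\partial S$ that exceed $g_*$, counting a point twice if $S$
lies on both sides of it and once otherwise. Take $\beta_0$ from
Lemma~\ref{lem.zeros} and set $G=\hat\beta_0\hat\chi$. Then $G(0)=1$, $G>0$ on
$[0,g^*]$ for some $g^*>g_*$, and
\begin{equation}\label{sign}
\text{for }z>g_*,\qquad G(z)>0\iff z\in S .
\end{equation}

We apply Lemma~\ref{lem.build} with
$\beta(t)=-2(1+\kappa)(\beta_0+A\beta_0')(t-\tau)$, where $A,\tau>0$. For $z>0$,
condition (\ref{jury}) becomes $0<W(z)<1$, with
\[
W(z)=(1+Az)\,e^{-\tau z}\,G(z)\,\frac{1+\kappa}{1+\kappa e^{-\ell z}} .
\]
By (\ref{sign}), it suffices to arrange that
\begin{equation}\label{goal}
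W\ge1\ \text{ on }(0,g_*],\qquad |W|<1\ \text{ on }(g_*,\infty).
\end{equation}
Write $z^{-1}\log|W|=\psi+\omega-\tau$, where
\[
\psi(z)=\int_0^A\frac{ds}{1+sz}+\frac{\log|G(z)|}{z},\qquad
\omega(z)=\frac1z\log\frac{1+\kappa}{1+\kappa e^{-\ell z}} .
\]
The term $z^{-1}\log|G|$ is smooth on $[0,g^*]$ and bounded above on $(0,\infty)$.
The integral decreases in $z$. As $A\to\infty$, it tends to $+\infty$ and its
derivative tends to $-\infty$, uniformly on $[0,g^*]$. We can therefore fix $A$ so
that
\[
\psi(g_*)>0,\qquad \psi'\le-1\ \text{ on }[0,g^*],\qquad
\psi\le\psi(g_*)-1\ \text{ on }[g^*,\infty).
\]
Next fix $\ell$ so that $\beta$ is supported in $(0,\ell-2)$ whenever
$0\le\tau\le\psi(g_*)+1$. Since $0\le\omega\le\ell\kappa$, we can then fix $\kappa$
so small that $\omega<1$ on $[0,\infty)$ and $|\omega'|<1$ on $[0,g^*]$. Finally, put
$\tau=\psi(g_*)+\omega(g_*)$.

The function $\psi+\omega-\tau$ decreases strictly on $[0,g^*]$, vanishes at $g_*$,
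and is negative on $[g^*,\infty)$. This proves (\ref{goal}) and
Theorem~\ref{thm.sets}(c).

\subsection{Full coupling}

Let $\delta>0$, $\ell=3$, and $\kappa=1/4$. Let $X$ be the Banach space of real
$C^2$ functions on $[0,\infty)$ that tend to zero at infinity together with two
derivatives. By (\ref{trace}),
\[
V:=\frac{\tr H}{1+\det H}=V_0+w\hat\beta ,
\]
where $V_0,w\in X$ are fixed smooth functions and $w>0$. The normalization of
$\beta$ in Lemma~\ref{lem.build} is equivalent to $V(0)=-1$, and (\ref{jury}) reads
$|V|<1$.

The functions $w\hat\beta$, with $\beta\in C_c^\infty(0,1)$ real, are dense in $X$.
Indeed, let $\Lambda\in X^*$ annihilate them. The function
$s\mapsto\Lambda(we^{-sz})$ is analytic for $s>0$ and vanishes on $(0,1)$, so it
vanishes for all $s>0$. The distribution $w\Lambda$ is supported in $[0,\infty)$ and
has zero Laplace transform. Hence $\Lambda$ vanishes on smooth functions of compact
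support in $[0,\infty)$, and these are dense in $X$.

Now let $S$ be as in Theorem~\ref{thm.sets}(b). Choose $V_*\in X$ with $V_*\le0$ so
that $V_*+1$ is positive exactly on $S$ and vanishes exactly on the finite set
$\{0\}\cup\partial S$. We take its zeros to be double at points with $S$ on both
sides, and simple otherwise.

A dense subspace has dense intersection with every closed affine subspace of finite
codimension. We can therefore choose $\beta$ so that $V$ is arbitrarily close to
$V_*$ in $X$ and has the same values and first derivatives on
$\{0\}\cup\partial S$. For a close enough approximation, $V<1$ and $V+1$ has the
sign of $V_*+1$ everywhere. Then $V(0)=-1$ and $\{z>0:|V(z)|<1\}=S$. This completes
the proof of Theorem~\ref{thm.sets}.\qed

\subsection{Complex parameters}

Let $K_+$ lie in the unbounded component $U$ of $\C\setminus K_-$. Hilbert's
lemniscate theorem \cite[\S5.5]{Ran} states that, for a compact set with connected
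complement and a neighborhood of it, some polynomial has modulus less than $1$ on
the set and greater than $1$ outside the neighborhood. Applying it to
$\C\setminus U$, we obtain a polynomial $P$ with $|P|<1$ on $K_-$ and $|P|>1$ on
$K_+$. Replacing $P(z)$ by $P(z)\overline{P(\bar z)}$ makes it real.

Let $\ell=3$ and $\kappa=1/4$. For large $k$, the function
\[
\Delta(z)=zP(z)^k-(1+\kappa)e^{-kz}
\]
satisfies $|\Delta|<1/4$ on $K_-$ and $|\Delta|>3$ on $K_+$. Let $B$ be a closed
disc centered at $0$ that contains $K_\pm$. Take $\chi$ supported so near $0$ that
$\hat\chi$ has no zeros on $B$. Then
\[
\big(e^{3\delta z}\Delta(z)-1-\kappa e^{-3z}\big)\big/\hat\chi(z)
\]
equals $-2(1+\kappa)$ at $0$, and it is the uniform limit on $B$ of its Taylor
polynomials $Q$, which are real.

Put $\beta=Q(d/dt)\chi_1$, with a bump $\chi_1\in C_c^\infty(0,h)$. Then
$\hat\beta=Q\hat\chi_1$ has the required value at $0$ and tends to $Q$ on $B$ as
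$h\to0$. So Lemma~\ref{lem.build} gives an oscillator with $|\tr H-\Delta|<1/4$ on
$B$. On $K_-$ we have $|\tr H|+|\det H|<1$, and hence $r<1$. On $K_+$ we have
$|\tr H|>2$, and hence $r>1$. This proves Theorem~\ref{thm.complex}.\qed

\section{The proof of Theorem~\ref{thm.vdp}}\label{sec.proof2}

In \S\ref{sec.large} we reduce stability for all large $z$ to a check at one value
of $z$. In \S\ref{sec.relax} we compute the multipliers in a relaxation limit. The
characteristic is chosen in \S\ref{sec.design}.

The periodic orbit of (\ref{vdp}) is unique, so it is symmetric about the origin:
$x(t+\ell)=-x(t)$, where $x=x_1$ and $\ell=T/2$. With $\xi=(p,q)$, equation
(\ref{var}) becomes
\begin{equation}\label{lin}
\dot q=\eps p,\qquad \dot p=-\big(\varphi(x(t))+z\big)p-q .
\end{equation}
In this section we order the components as $(q,p)$, and $H(z)$ denotes the
propagator of (\ref{lin}) over $[0,\ell]$. The coefficients have period $\ell$, so
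$M(z)$ is similar to $H(z)^2$. At $z=0$, the pair $(q,p)=(x,\dot x/\eps)$ is a
solution. Therefore
\begin{equation}\label{theta}
\Theta(z):=\det\big(I+H(z)\big)=1+\tr H(z)+\det H(z)
\end{equation}
vanishes at $z=0$.

\subsection{Strong coupling}\label{sec.large}

The ratio $y=-p/q$ satisfies the Riccati equation
\begin{equation}\label{ric}
\dot y=1-\big(\varphi(x(t))+z\big)y+\eps y^2 .
\end{equation}

\begin{lem}\label{lem.ric}
Suppose that for some real $z=Z$, (\ref{ric}) has a positive supersolution $\bar y$
on $[0,\ell]$ with $\bar y(\ell)\le\bar y(0)$. Then both eigenvalues of $H(z)$ lie
in $(0,1)$ for every $z\ge Z$.
\end{lem}

\begin{proof}
For $z\ge Z$, the function $\bar y$ is still a supersolution, and $0$ is a strict
subsolution. So the time-$\ell$ map $\Pi$ of (\ref{ric}) sends $[0,\bar y(0)]$ into
itself, and $\Pi(0)>0$. Its least fixed point in this interval gives a positive
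periodic solution $y$, and $\Pi'\le1$ at that point. The corresponding eigenvalue of
$H$ is $\mu_1=\exp(-\eps\int_0^\ell y)\in(0,1)$. The other eigenvalue $\mu_2$
satisfies
\[
\frac{\mu_2}{\mu_1}=\frac{\det H}{\mu_1^2}
=\exp\int_0^\ell(-\varphi-z+2\eps y)\,dt=\Pi'(y(0))\in(0,1].\qedhere
\]
\end{proof}

The constant $\eps^{-1/2}$ is a supersolution when
$z\ge2\sqrt\eps-\varphi(0)$. Hence $S$ contains a half-line, and $\partial S$ is
finite by (\ref{muntz}). This proves the converse part of Theorem~\ref{thm.vdp}.

\subsection{The relaxation limit}\label{sec.relax}

Fix $1\le\sigma_1<\dots<\sigma_k$. Let $\nu_1,\dots,\nu_k$ be positive continuous
functions of a parameter $\alpha$ in a compact set $Q\subset\R^m$. Put $a_0=1$ and
$a_j=\exp(\nu_1+\dots+\nu_j)$, and fix $R>\max_Qa_k$. Define
\begin{equation}\label{mu}
\mu_\alpha(z)=\frac{1-z/(R\sigma_1)}{1+z/\sigma_1}\,
\exp\sum_{j=1}^k\frac{\nu_jz}{\sigma_j+z}.
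\end{equation}

\begin{lem}\label{lem.relax}
Let $Z>R\sigma_1$, and let $K\subset\{\re z>-1\}$ be a compact set containing $0$
and $Z$. For every small $\eps>0$ there are polynomials $\varphi_{\alpha,\eps}$, even
and satisfying (\ref{shape}), with the following properties.
\begin{enumerate}
\item[(i)] The polynomial, its periodic orbit, and $H(z)$ depend continuously on
$\alpha\in Q$.
\item[(ii)] As $\eps\to0$, $\tr H(z)\to-\mu_\alpha(z)$ and $\det H(z)\to0$,
uniformly on $Q\times K$.
\item[(iii)] At $z=Z$, (\ref{ric}) has a positive solution on $[0,\ell]$ with
$y(\ell)<y(0)$.
\end{enumerate}
\end{lem}

\begin{proof}
We first work with the even step function
\[
\varphi(x)=\begin{cases}-1/\eps,&|x|<1,\\
\sigma_j,&a_{j-1}<|x|<a_j,\\
b/\eps,&|x|>a_k,\end{cases}
\qquad b=\frac{2}{R-a_k}.
\]
For small $\eps$ it is nondecreasing in $|x|$. Its primitive $\Phi$ is Lipschitz, so
(\ref{vdp}) has unique solutions. Consider the solution with
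\[
x(0)=1,\qquad \dot x(0)=-\eps s,\qquad s\in I:=[1/(2\sigma_1),\,2/\sigma_1].
\]
We follow it until the time $\ell$ at which it reaches $x=-1$ for the second time,
and we compute the propagator of (\ref{lin}) along it. All estimates are uniform in
$s\in I$, $\alpha\in Q$, and $z\in K$.

\smallskip\noindent\emph{Step 1: the jump.}
Let $E(t)=\exp\big(-\int_0^t\varphi(x(t'))\,dt'\big)$. Every solution of (\ref{lin})
satisfies
\begin{equation}\label{voc}
p(t)=E(t)e^{-zt}\Big(p(0)-\int_0^t\frac{e^{zt'}q(t')}{E(t')}\,dt'\Big).
\end{equation}
Let $t_*$ be the first positive time at which $E=1$, or $|x|=R+1$, or
$t=\sqrt\eps$. Then $E\ge1$ on $[0,t_*]$. Apply (\ref{voc}) to $(x,\dot x/\eps)$,
and integrate $\ddot x+\varphi\dot x+\eps x=0$ once. On $[0,t_*]$ this gives
\begin{equation}\label{fast}
\dot x=-\eps E(t)\big(s+O(\sqrt\eps)\big),\qquad
\dot x+\Phi(x)=\Phi(1)+O(\eps).
\end{equation}
Thus $x$ decreases, $\eps\int_0^{t_*}E=O(1)$, and $\Phi(x)\ge\Phi(1)-O(\eps)$. We
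have $\eps\Phi(1)=-1$ and
\[
\eps\Phi(x)=1-b\max\{|x|-a_k,0\}+O(\eps),\qquad x\le-1 .
\]
By the choice of $b$, it follows that $x\ge-R-O(\eps)$ on $[0,t_*]$.

While $|x|<1$ we have $E=e^{t/\eps}$, so this stage lasts $O(\eps|\log\eps|)$.
Between $-1$ and $-a_k$, (\ref{fast}) shows that $|\dot x|$ is of order $\eps^{-1}$
and $E$ is of order $\eps^{-2}$. This stage lasts $O(\eps)$. Afterwards $E$ decays
at the rate $b/\eps$. Consequently $t_*=O(\eps|\log\eps|)$, and $t_*$ is determined
by the first of the three conditions, $E(t_*)=1$. Using (\ref{fast}) once more, we
get
\[
x(t_*)\to-R,\qquad \eps\int_0^{t_*}E\to\frac{R+1}{s}.
\]

Now take any solution of (\ref{lin}) with bounded initial data. From (\ref{voc})
and $\dot q=\eps p$,
\[
\sup_{[0,t_*]}|q|\le|q(0)|+C\Big(|p(0)|+t_*\sup_{[0,t_*]}|q|\Big).
\]
So $q$ is bounded, and therefore
\begin{equation}\label{jump}
q(t)=q(0)+p(0)\,\eps\!\int_0^tE+o(1)\quad(0\le t\le t_*),\qquad
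p(t_*)=p(0)+o(1).
\end{equation}

\smallskip\noindent\emph{Step 2: the slow return.}
On a step of height $\sigma\ge1$, including $\sigma=b/\eps$, system (\ref{lin}) has
constant coefficients. Put $\zeta=\sigma+z$. The eigenvalues are
$-\eps\zeta^{-1}(1+O(\eps))$ and $-\zeta+O(\eps)$, with eigenvectors
$(1,-\zeta^{-1}+O(\eps))$ and $(O(\eps),1)$. Measure time from the start of the
passage. For bounded initial data and bounded $\eps t/\sigma$,
\begin{equation}\label{slow}
q(t)=q(0)e^{-\eps t/\zeta}+O(\eps),\qquad
p(t)=-\frac{q(t)}{\zeta}+O(\eps)+O\big(e^{-t\re\zeta/2}\big).
\end{equation}

Apply this first to $(x,\dot x/\eps)$ with $z=0$, starting at $t_*$. The orbit
reaches $-a_k$ after a time $t$ with $\eps t/\sigma\to\log(R/a_k)$, where
$\sigma=b/\eps$. While $x<0$, every zero of $\dot x$ has $\ddot x>0$. So $\dot x$
changes sign once, before the orbit reaches $-a_k$, and then stays positive. The
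orbit therefore crosses the steps $j=k,\dots,1$ in order and transversally. By
(\ref{slow}), the crossing times $t_j$ satisfy $\eps t_j/\sigma_j\to\nu_j$. At the
end,
\begin{equation}\label{return}
x(\ell)=-1,\qquad \dot x(\ell)/\eps\to1/\sigma_1 .
\end{equation}
Insert these times into (\ref{slow}) for general $z$, and use (\ref{jump}). The
propagator over $[0,\ell]$ converges to
\begin{equation}\label{limit}
\frac{a_k}{R}\exp\Big(-\sum_{j=1}^k\frac{\nu_j\sigma_j}{\sigma_j+z}\Big)
\begin{pmatrix}1&0\\-(\sigma_1+z)^{-1}&0\end{pmatrix}
\begin{pmatrix}1&(R+1)/s\\0&1\end{pmatrix}.
\end{equation}
This matrix has determinant zero, and for $s=1/\sigma_1$ its trace is
$-\mu_\alpha(z)$.

Since $Z>R\sigma_1$, we can fix $y_0$ with
\[
\frac1{\sigma_1+Z}<y_0<\frac1{\sigma_1(R+1)}.
\]
Take $z=Z$ and $(q,p)(0)=(1,-y_0)$, and let $s$ be near $1/\sigma_1$. By
(\ref{jump}) and (\ref{slow}), there is $c>0$, independent of small $\eps$, such
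that
\begin{equation}\label{positive}
q\ge c\ \text{ on }[0,\ell],\qquad
-\frac{p(\ell)}{q(\ell)}\to\frac1{\sigma_1+Z}<y_0 .
\end{equation}

\smallskip\noindent\emph{Step 3: passage to polynomials.}
Fix $\eps$. Spread each jump of the step function over an interval of length $\eta$
by a smooth monotone transition, keeping the function even. The derivative of the
result has the form $x\,h(x^2,\alpha)$, with $h\ge0$ continuous. By the Weierstrass
theorem, there is a polynomial $P$ with $|P^2-h|\le\eta$ on
$[0,(R+2)^2]\times Q$. Set
\[
\varphi_{\alpha,\eps}(x)=-\frac1\eps+
\int_0^x v\,\big(P(v^2,\alpha)^2+\eta\big)\,dv .
\]
This is an even polynomial that satisfies (\ref{shape}) and is continuous in
$\alpha$.

As $\eta\to0$, these polynomials stay bounded on $[-R-2,R+2]$. They converge there
to the step function, uniformly away from its jumps. Their primitives therefore
converge uniformly, and so do the solutions of (\ref{vdp}) considered above. The
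limiting solution meets the lines $|x|=a_j$ transversally and finitely often. Hence
the times $\ell$ converge, the coefficients $\varphi(x(t))$ converge in $L^1$, and
the solutions of (\ref{lin}) converge uniformly. By compactness, all this is uniform
in $(s,\alpha,z)$. Choosing $\eta=\eta(\eps)$ small enough, we retain
(\ref{return}), (\ref{limit}), and (\ref{positive}) for the polynomials.

By (\ref{return}), the continuous map $s\mapsto\dot x(\ell)/\eps$ sends $I$ into
itself, and its fixed points tend to $1/\sigma_1$. Since the equation is odd, a
fixed point gives a solution with $x(t+\ell)=-x(t)$. The periodic orbit is unique,
and it crosses the transversal $\{x=1,\ \dot x<0\}$ once. So the fixed point is
unique, and hence continuous in $\alpha$. This proves (i). Statement (ii) follows
from (\ref{limit}). Statement (iii) follows from (\ref{positive}), because a
solution of (\ref{ric}) that starts positive stays positive.
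\end{proof}

\subsection{The choice of the characteristic}\label{sec.design}

The starting point is the identity
\begin{equation}\label{neutral}
\int_1^\infty\frac{z}{\sigma+z}\,\frac{d\sigma}{\sigma}=\log(1+z).
\end{equation}
It shows that $\mu_\alpha$ is close to $1$ on bounded intervals if the weights
$\nu_j$ approximate the measure $d\sigma/\sigma$ and $R$ is large. We now perturb
this measure.

Let $Q=\{\alpha\in\R^m:|\alpha_j-g_j|\le d\}$, with $d>0$ so small that
$0<\alpha_1<\dots<\alpha_m$ on $Q$. For $m=0$, $Q$ is a point. Put
$w(\sigma)=(\sigma-1)^m(2-\sigma)^m$ and
\[
\varrho_\alpha(\sigma)=(-1)^{m+1}w^{(m)}(\sigma)\prod_{j=1}^m(\sigma+\alpha_j)
\quad\text{on }[1,2],
\]
with $\varrho_\alpha=0$ elsewhere. Fix $\tau>0$ so small that
$\tau|\varrho_\alpha|<1/2$ for all $\alpha\in Q$. Then
$d\nu_\alpha=(\sigma^{-1}+\tau\varrho_\alpha)\,d\sigma$ has a positive density on
$[1,\infty)$.

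The function $w^{(m)}$ is orthogonal on $[1,2]$ to polynomials of degree less than
$m$. One such polynomial in $\sigma$ is
$\big(\prod(\sigma+\alpha_j)-\prod(\alpha_j-z)\big)/(\sigma+z)$. Using this and
integrating by parts $m$ times, we find
\begin{equation}\label{psi}
\psi_\alpha(z):=\tau\int_1^2\frac{z\,\varrho_\alpha(\sigma)}{\sigma+z}\,d\sigma
=-\tau\,m!\,z\prod_{j=1}^m(z-\alpha_j)
\int_1^2\frac{w(\sigma)\,d\sigma}{(\sigma+z)^{m+1}} .
\end{equation}
The zeros of $\psi_\alpha$ on $[0,\infty)$ are $0,\alpha_1,\dots,\alpha_m$, and they
are simple. As $z\to\infty$, $\psi_\alpha$ tends to a negative constant, uniformly
on $Q$. Fix $Z_0>0$ larger than all $\alpha_j$, $\alpha\in Q$. Then
$\psi_\alpha\le-c_0<0$ on $[Z_0,\infty)$.

Because the zeros are simple and $Q$ is compact, there is $c_1>0$ with the following
property.
\begin{itemize}
\item[($*$)] Let a real function vanish at $0$ and lie within $c_1$ of
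$1-e^{\psi_\alpha}$ in $C^1[0,Z_0]$. Then it has exactly $m$ zeros
$z_1<\dots<z_m$ in $(0,Z_0]$. They are simple, and $|z_j-\alpha_j|\le d$.
\end{itemize}

We now discretize. For a large integer $k$, put
\[
\sigma_j=1+j/\sqrt k\quad(0\le j\le k),\qquad
\nu_j=\nu_\alpha([\sigma_{j-1},\sigma_j]),\qquad R=k .
\]
Then $a_k=O(\sqrt k)$, so $R>\max_Qa_k$. By (\ref{mu}), (\ref{neutral}), and
(\ref{psi}), $\mu_\alpha\to e^{\psi_\alpha}$ as $k\to\infty$. The convergence is
uniform in $\alpha$ and locally uniform in $\re z>-1$.

For $0<z<R\sigma_1$ we have $\mu_\alpha(z)>0$. Since $z/(\sigma+z)$ decreases in
$\sigma$, we also have
\[
\log\mu_\alpha(z)\le\psi_\alpha(z)+\log(1+z)-\log(1+z/\sigma_1)
\le\psi_\alpha(z)+\log\sigma_1 .
\]
For $z\ge R\sigma_1$, (\ref{mu}) gives $|\mu_\alpha(z)|\le a_k/R<1$. We can
therefore fix $k$ so that, for all $\alpha\in Q$,
\begin{equation}\label{design}
\|\mu_\alpha-e^{\psi_\alpha}\|_{C^1[0,Z_0]}<\frac{c_1}2,\qquad
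\mu_\alpha>-1\text{ on }[0,\infty),\qquad
\mu_\alpha<1\text{ on }[Z_0,\infty).
\end{equation}

Choose $Z>\max\{Z_0,R\sigma_1\}$. Apply Lemma~\ref{lem.relax}, taking for $K$ a
compact complex neighborhood of $[0,Z+1]$. By Cauchy's estimates, the convergence in
(ii) holds in $C^1[0,Z+1]$. So we can fix $\eps$ such that the following hold for
all $\alpha\in Q$:
\begin{itemize}
\item $0<\det H<1$ and $1-\tr H+\det H>0$ on $[0,Z+1]$;
\item $\Theta>0$ on $[Z_0,Z+1]$;
\item $\Theta$ satisfies the hypothesis of ($*$).
\end{itemize}
The first property shows that the multipliers of the uncoupled cycle are $1$ and
$(\det H(0))^2<1$, so Assumption~\ref{as.cycle} holds.

Let $z(\alpha)=(z_1(\alpha),\dots,z_m(\alpha))$ be the zeros of $\Theta$ given by
($*$). They are continuous in $\alpha$. On $(0,Z+1]$, $\Theta$ has the sign of
$\prod(z-z_j(\alpha))$. By (\ref{jury}), $r(z)<1$ on this interval exactly where
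$\Theta(z)>0$. Where $\Theta(z)<0$, the matrix $H(z)$ has an eigenvalue below $-1$,
so $r(z)>1$. For $z\ge Z$ we have $r(z)<1$, by Lemma~\ref{lem.relax}(iii) and
Lemma~\ref{lem.ric}.

It remains to place the zeros exactly. By ($*$), the continuous map
\[
\alpha\mapsto(g_1,\dots,g_m)+\alpha-z(\alpha)
\]
sends $Q$ into itself. Brouwer's theorem gives a fixed point, and there
$z_j(\alpha)=g_j$ for all $j$. This proves Theorem~\ref{thm.vdp}.\qed

\begin{rem}\label{rem.fhn}
The sets (\ref{pattern}) also occur when the second equation of (\ref{vdp}) has the
FitzHugh--Nagumo form $\dot x_2=\eps x_1-\gamma x_2$, with some small $\gamma>0$.
Introduce $\gamma$ just before applying Brouwer's theorem. The hyperbolic symmetric
cycle persists, uniformly in $\alpha\in Q$. So do the identity $\Theta(0)=0$, the
three properties listed above, and Lemma~\ref{lem.relax}(iii). Multiplication by
$e^{\gamma t}$ turns the new variational equation into (\ref{lin}) with $z-\gamma$
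in place of $z$. Lemma~\ref{lem.ric} then gives stability for $z\ge Z+\gamma$, and
the proof ends as before. These oscillators have $J_{22}=-\gamma<0$, so they satisfy
the condition for partial coupling in \cite{Med}.
\end{rem}

\end{document}
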